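\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\m}{\mathbf m}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\gap}{gap}

\title{Mixing Time of Parallel Glauber Dynamics With Heterogeneous Fugacities up to the Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel Glauber dynamics samples the hard-core model by refreshing a random independent set of vertices in each time slot. Leconte, Ni and Srikant bounded its mixing time under a weighted Dobrushin condition on the fugacities. We replace that condition by one which, for small fugacities, is weaker by the optimal factor $e$. The new condition also holds when each fugacity is a fixed factor below the tree uniqueness threshold for the degree of its own vertex. Under it, for every graph and every distribution of the update set, the mixing time is $O(\max_v\frac{1+a_v}{q_v}\log n)$ and the spectral gap is $\Theta(\min_v q_v)$. Here $q_v$ is the probability that $v$ is updated and $a_v$ is the total fugacity of its neighbors. The constants depend only on the slack in the condition and on an upper bound for the fugacities.
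\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ vertices. We write $\N_v$ for the set of neighbors of $v$, $d_v$ for its degree and $\Delta$ for the maximum degree. A \emph{configuration} is an independent set of $G$, and $\Omega$ is the set of configurations. Each vertex has a \emph{fugacity} $\lambda_v\in(0,\bar\lambda]$, where $\bar\lambda\ge1$. The \emph{hard-core model} is the distribution
\[
\pi(\sigma)=\frac1Z\prod_{v\in\sigma}\lambda_v,\qquad Z=\sum_{\sigma\in\Omega}\prod_{v\in\sigma}\lambda_v .
\]
We put $p_v=\lambda_v/(1+\lambda_v)$ and call $a_v=\sum_{w\in\N_v}\lambda_w$ the \emph{load} of $v$.

Single-site Glauber dynamics samples $\pi$ by refreshing one vertex at a time. In distributed wireless scheduling, the vertices are links, their fugacities differ, and many of them act in the same slot \cite{NS,JLNSW}. This leads to \emph{parallel Glauber dynamics}, which refreshes a random independent set containing each $v$ with some probability $q_v$. Leconte, Ni and Srikant \cite{LNS} bounded its mixing time by path coupling when there is a positive function $f$ with
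\begin{equation}\label{eq:dob}
\sum_{w\in\N_v}p_wf(w)<f(v)\qquad\text{for all }v\in V.
\end{equation}
This covers, for example, $\lambda_v<1/(d_v-1)$. Related Dobrushin conditions were used by Hayes \cite{Hayes} for single-site updates and by Feng, Sun and Yin \cite{FSY} for parallel ones.

Much more is now known when all fugacities are below the tree uniqueness threshold
\[
\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}\sim\frac e\Delta
\]
of the \emph{maximum} degree. Following \cite{Weitz,ALO,CLV,CFYZ21,AJKPV}, the single-site chain was shown in \cite{CFYZ22,CE} to mix in $O(n\log n)$ steps for $\lambda\le(1-\delta)\lambda_c(\Delta)$, uniformly in $\Delta$. For bounded degrees and a common fugacity, Efthymiou \cite{Eft} replaced the maximum degree by a spectral radius.

Parallel updates can be treated by block factorization of entropy \cite{CP}. The constants obtained in \cite{BCCPSV,BZ} depend on $\Delta$ and on a lower bound $b$ for the conditional marginals. Guo and Pan \cite{GP} recently removed $\Delta$ but retained $b$. In the hard-core model $b\le\min_v\lambda_v$, and $b$ can be exponentially small in the loads. These bounds therefore deteriorate on irregular graphs, even under (\ref{eq:dob}). We are left with two questions:

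\smallskip
\noindent(1) \emph{How far can condition (\ref{eq:dob}) be relaxed when the fugacities and degrees vary freely?}

\noindent(2) \emph{Does the mixing time bound of \cite{LNS} survive in the larger region, for every update distribution?}

\smallskip
We replace $p_w$ in (\ref{eq:dob}) by a number $\phi_w\le\lambda_w/e$ and leave out one neighbor at each vertex of degree at least three. If the resulting inequalities hold with relative slack $\delta$, we prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:R}
T_{mix}(\epsilon)\le C(\delta,\bar\lambda)\,R\log\frac n\epsilon,\qquad\text{where}\quad R=\max_{v\in V}\frac{1+a_v}{q_v}.
\end{equation}
For fugacities at most $4=\lambda_c(3)$, this contains the main theorem of \cite{LNS} up to an absolute constant. It applies when $\sum_{w\in\N_v}\lambda_wf(w)\le(1-\delta)ef(v)$ for all $v$, and also when $\lambda_v\le(1-\delta)\lambda_c(\max\{d_v,3\})$ for all $v$. Neither $e$ nor $\lambda_c$ can be increased. In the second case a suitable single-site chain mixes in $O(n\log n)$ steps on every graph, which to our knowledge is also new.

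The proof uses the thinning method of \cite{CFYZ21,CE}. The entropy inequality that normally drives this method has no uniform constant when loads are large. Our main step is to prove a version of it with an additional term, which the parallel dynamics itself controls (Lemma~\ref{lem:stab}).

Section~\ref{sec:dyn} describes the dynamics and the earlier bound. Section~\ref{sec:pre} collects the tools on mixing times. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:single} specializes it to single-site updates, and Section~\ref{sec:con} concludes. Two proofs are deferred to the Appendix.

\section{Parallel Glauber Dynamics}\label{sec:dyn}

Fix a distribution $(q_\m)$ on the independent sets of $G$. Let $q_v=\sum_{\m\ni v}q_\m$, and assume that $q_{\min}=\min_vq_v>0$.

\medskip
\noindent\hrulefill

\noindent\textbf{One Slot of Parallel Glauber Dynamics}
\begin{itemize}
\item[1.] Draw an update set $\m$ from $(q_\m)$.
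\item[2.] Each $v\in\m$ tosses an independent coin with success probability $p_v$. It is occupied after the slot exactly when its coin succeeds and none of its neighbors is occupied.
\item[3.] The vertices outside $\m$ do not change.
\end{itemize}
\noindent\hrulefill

\medskip
The transition matrix is $P=\sum_\m q_\m P_\m$, where $P_\m$ is conditional expectation under $\pi$ given the configuration outside $\m$. The chain is irreducible, aperiodic and reversible with respect to $\pi$ \cite{NS}. The result to be improved is the following.

\begin{theorem}[{\cite[Lemma 4 and Theorem 4]{LNS}}]\label{thm:old}
Let $g:V\to(0,\infty)$ and $\theta_v=q_vg(v)-\sum_{w\in\N_v}q_wp_wg(w)$. Two copies of the chain that differ only at $v$ can be coupled so that their $g$-weighted Hamming distance after one slot has mean at most $g(v)-\theta_v$. If $\theta=\min_v\theta_v>0$, $M=\max g$ and $\xi=M/\min g$, then
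\[
T_{mix}(\epsilon)\le\frac M\theta\log\frac{n\xi}\epsilon .
\]
\end{theorem}

\section{Mixing Time, Entropy and Thinning}\label{sec:pre}

\begin{definition}
$T_{mix}(\epsilon)$ is the least $t$ such that $P^t(\sigma,\cdot)$ is within total variation distance $\epsilon$ of $\pi$ for all $\sigma\in\Omega$. The spectral gap $\gap(P)$ is one minus the second largest eigenvalue of $P$.
\end{definition}

We write $X$ for a random configuration, $\mu[F]$ for the mean of $F$ under $\mu$, and $\mu_v=\mu(v\in X)$. Let $\Phi(x)$ be $x^2$ or $x\log x$. For $F:\Omega\to(0,\infty)$ put
\[
H_\pi(F)=\pi[\Phi(F)]-\Phi(\pi[F]),\qquad \cE_\pi(F)=\sum_\m q_\m\,\pi[\Phi(F)-\Phi(P_\m F)],
\]
and let $\psi(x,y)=\Phi(x)-\Phi(y)-\Phi'(y)(x-y)$.

In the \emph{variance case}, $H_\pi=\Var_\pi$, $\psi(x,y)=(x-y)^2$ and $\gap(P)=\inf_F\cE_\pi(F)/\Var_\pi F$. In the \emph{entropy case} we write $H_\pi=\Ent_\pi$, and $\psi(x,y)=x\log(x/y)-x+y$. If $\nu=F\pi$ is a distribution, then $\Ent_\pi F$ is its relative entropy with respect to $\pi$, and every function $N$ satisfies the variational inequality
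\begin{equation}\label{eq:DV}
\nu[N]\le\Ent_\pi F+\log\pi[e^N].
\end{equation}
The binary relative entropy is $\kl(x,y)=\psi(x,y)+\psi(1-x,1-y)$. It is jointly convex.

\begin{lemma}\label{lem:mix}
Suppose that $\Ent_\pi F\le T\cE_\pi(F)$ for all $F>0$. Then each slot multiplies the relative entropy by at most $1-1/T$, and
\[
T_{mix}(\epsilon)\le\Big\lceil\frac1{q_{\min}}\log\frac{2n}\epsilon\Big\rceil+\Big\lceil T\log\frac{2n\bar\lambda}{\epsilon^2}\Big\rceil .
\]
\end{lemma}

\begin{proof}
One slot maps the density $F$ to $PF$, and convexity gives $\Ent_\pi(PF)\le\Ent_\pi F-\cE_\pi(F)$. The contraction follows, and extends to $F\ge0$ by continuity.

After $\lceil q_{\min}^{-1}\log(2n/\epsilon)\rceil$ slots, every vertex has been updated, except with probability $\epsilon/2$. Let $\nu$ be the law of the state given this event, which is independent of the coins. An occupied vertex must have won its last toss, so $\nu(\sigma)\le\prod_{v\in\sigma}p_v\le Z\pi(\sigma)$. Thus $\nu$ has relative entropy at most $\log Z\le n\bar\lambda$. The remaining slots reduce it to $\epsilon^2/2$, and Pinsker's inequality completes the proof.
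\end{proof}

We will use the following duality. Let $E_i$ be events of positive $\mu$-probability, let $c_i>0$, and suppose that
\begin{equation}\label{eq:V}
\Var_\mu\Big(\sum_ic_ib_i\one_{E_i}\Big)\le\kappa\sum_ic_ib_i^2\mu(E_i)\qquad\text{for all real }(b_i).
\end{equation}
Then every $F$ satisfies
\begin{equation}\label{eq:dual}
\sum_ic_i\mu(E_i)\big(\mu[F\mid E_i]-\mu[F]\big)^2\le\kappa\Var_\mu F .
\end{equation}
Indeed, with $b_i=\mu[F\mid E_i]-\mu[F]$ the left side equals $\Cov_\mu(F,\sum_ic_ib_i\one_{E_i})$, and Cauchy--Schwarz applies.

Next we recall the thinning behind the field dynamics \cite{CFYZ21}, in the differential form of \cite{CE,CCYZ}. Draw $X\sim\pi$, and obtain $Y$ by deleting each element of $X$ independently with probability $\tau$. Given $Y=S$, the set $X\setminus S$ follows the hard-core model with fugacities $\tau\lambda_v$ on the graph left after removing $S$ and its neighbors. Call this model $\mu^S$. Its update sets are the intersections of the sets $\m$ with its vertex set. Put
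\[
F^S=F(S\cup\cdot),\qquad \cH(\tau)=\E\,H_{\mu^Y}(F^Y).
\]
The function $\cH$ is continuous on $(0,1]$, and $\cH(1)=H_\pi(F)$.

\begin{lemma}\label{lem:thin}
In both cases, for $0<\tau<1$,
\[
\tau\cH'(\tau)=\E\sum_v\mu^Y_v\,\psi\big(\mu^Y[F^Y\mid v\in X],\,\mu^Y[F^Y]\big),
\qquad \E\,\cE_{\mu^Y}(F^Y)\le\cE_\pi(F),
\]
where the sum runs over the vertices of $\mu^Y$.
\end{lemma}

\begin{proof}
Let $w_S=\Pr(Y=S)=\sum_{\sigma\supseteq S}\pi(\sigma)(1-\tau)^{|S|}\tau^{|\sigma\setminus S|}$ and $g_S=\mu^S[F^S]$. Write $S+v$ for $S\cup\{v\}$. Differentiation gives
\[
(1-\tau)w_S'=\sum_{v\notin S}w_{S+v}-|S|w_S ,
\]
and the numbers $w_Sg_S$ satisfy the same equations. Since $\cH=\pi[\Phi(F)]-\sum_Sw_S\Phi(g_S)$, it follows that
\[
(1-\tau)\cH'=\sum_S\sum_{v\notin S}w_{S+v}\,\psi(g_{S+v},g_S).
\]
Now substitute $w_{S+v}=\frac{1-\tau}\tau w_S\mu_v^S$ and $g_{S+v}=\mu^S[F^S\mid v\in X]$. The second claim follows from Jensen's inequality, which gives $\E\,\Phi(\E[F\mid Y,X\setminus\m])\ge\E\,\Phi(\E[F\mid X\setminus\m])$.
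\end{proof}

\section{Mixing Time of Parallel Glauber Dynamics up to Uniqueness}\label{sec:main}

For an integer $D\ge2$ define
\begin{equation}\label{eq:phi}
\phi(\lambda,D)=\max_{x\in[0,1]^D}\Big(\sum_jx_j\Big)\frac{\lambda\prod_j(1-x_j)}{1+\lambda\prod_j(1-x_j)} .
\end{equation}
This quantity underlies the correlation decay analysis of Li, Lu and Yin \cite{LLY}. Put $D_v=\max\{d_v-1,2\}$ and $\phi_v=\phi(\lambda_v,D_v)$.

\begin{definition}
Let $0<\delta<1$. The model is \emph{$\delta$-subcritical} if there is $f:V\to(0,\infty)$ such that
\begin{equation}\label{eq:cond}
\sum_{w\in S}\phi_wf(w)\le(1-\delta)f(v)\qquad\text{for all $v\in V$ and all $S\subseteq\N_v$ with $|S|\le D_v$.}
\end{equation}
\end{definition}

The following elementary facts are proved in Appendix~\ref{app:phi}.

\begin{lemma}\label{lem:phi}
\begin{itemize}
\item[(i)] $\phi$ is nondecreasing in both arguments, and $\phi(t\lambda,D)\le t\phi(\lambda,D)$ for $t\ge1$.
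\item[(ii)] $\lambda/(4+2\lambda)\le\phi(\lambda,D)\le\lambda/e$.
\item[(iii)] If $\lambda\le4$, then $\phi(\lambda,D)\le0.9\,\lambda/(1+\lambda)$.
\item[(iv)] If $\lambda\le(1-\delta)\lambda_c(D+1)$, then $D\phi(\lambda,D)\le1-\delta/5$.
\end{itemize}
\end{lemma}

By (i), deleting vertices and lowering fugacities preserve (\ref{eq:cond}). In particular, all the models $\mu^S$ inherit it. Let $K=4+2\bar\lambda$, so that $\lambda_v\le K\phi_v$. Let $W$ be the matrix with $W_{vw}=\lambda_w\one\{w\in\N_v\}$. Since $d_v\le2D_v$, condition (\ref{eq:cond}) implies
\begin{equation}\label{eq:row}
\sum_{w\in\N_v}\phi_wf(w)\le2f(v),\qquad Wf\le2Kf .
\end{equation}

Call a model \emph{dilute} if all its fugacities are at most $1/4$ and $Wf\le f/4$ for some positive $f$. For a dilute model put $\Gamma=\sum_{k\ge0}W^k$, so that $\Gamma f\le2f$. By (\ref{eq:row}), thinning a $\delta$-subcritical model with parameter
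\[
\tau_0=1/(8K)
\]
produces dilute models. The plan is to compare $\cH(1)$ with $\cH(\tau_0)$. Below, $\eta,C_0,C_1$ and $C$ depend only on $\delta$ and $\bar\lambda$.

\subsection{Influences and Vacant Sets}

For $U\subseteq V$, let $\pi_U$ be the model on the subgraph induced by $U$, and let $Z_U$ be its partition function. Since $Z_U\le Z_{U\setminus S}\prod_{w\in S}(1+\lambda_w)$, we have
\begin{equation}\label{eq:vac}
\pi_U(X\cap S=\emptyset)\ge\exp\Big(-\sum_{w\in S}\lambda_w\Big).
\end{equation}
For $v\in U$, define the influence $I_{U,v}F=\pi_U[F\mid v\in X]-\pi_U[F\mid v\notin X]$. List the neighbors of $v$ in $U$ as $w_1,\dots,w_d$, and put
\[
U_j=U\setminus\{v,w_1,\dots,w_{j-1}\},\qquad x_0=\pi_U(v\in X),\qquad x_j=\pi_{U_j}(w_j\in X).
\]
Then $1-x_j=Z_{U_{j+1}}/Z_{U_j}$, which gives Weitz's recursion \cite{Weitz}:
\begin{equation}\label{eq:weitz}
x_0=\frac{\lambda_vZ_{U_{d+1}}}{Z_U}=\frac{\lambda_v\prod_{j=1}^d(1-x_j)}{1+\lambda_v\prod_{j=1}^d(1-x_j)} .
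\end{equation}

\begin{lemma}\label{lem:rec}
For every function $F$ on the independent subsets of $U$,
\begin{equation}\label{eq:rec}
I_{U,v}F=\pi_{U_{d+1}}[F(X+v)-F(X)]-\sum_{j=1}^dx_j\,I_{U_j,w_j}F .
\end{equation}
If the model is dilute and $L\ge0$ is a vector such that adding any vertex $w$ changes $F$ by at most $L_w$, then $|I_{U,v}F|\le(\Gamma L)_v$.
\end{lemma}

\begin{proof}
The two conditional means are $\pi_{U_{d+1}}[F(X+v)]$ and $\pi_{U_1}[F]$. Also $\pi_{U_j}[F]-\pi_{U_{j+1}}[F]=x_jI_{U_j,w_j}F$. Summing over $j$ gives (\ref{eq:rec}). The bound follows by induction on $|U|$ from $x_j\le\lambda_{w_j}$ and $\Gamma L=L+W\Gamma L$.
\end{proof}

The next lemma is a spectral independence bound in the sense of \cite{ALO}. As in \cite{SSSY}, we apply H\"older's inequality along the recursion. The bound does not depend on the loads because our test weight includes a small power of a ratio of partition functions.

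\begin{lemma}\label{lem:SI}
There is $\eta=O_{\bar\lambda}(\delta^{-3/2})$ such that every $\delta$-subcritical model satisfies
\[
\Var_\pi\Big(\sum_{v\in X}b_v\Big)\le\eta\sum_v\pi_vb_v^2\qquad\text{for all real }(b_v).
\]
\end{lemma}

\begin{proof}
Put $\gamma=\delta/(4\log K)$, $r=(1-\gamma)/2$, $s=(1+\gamma)/2$ and $Q=5K/\delta$. Then
\[
K^\gamma(1-\delta)^s\le e^{-\delta/4}\le1-\delta/5 .
\]
Let $h(v)=f(v)^s\,(Z/Z_{V\setminus(\N_v+v)})^\gamma$, and let $F(X)=\sum_{v\in X}b_v$ with $|b_v|\le h(v)$. We claim that, whenever $v\in U$ has at most $D_v$ neighbors in $U$,
\begin{equation}\label{eq:claim}
x_0|I_{U,v}F|\le Q\,(Z/Z_U)^\gamma\,x_0^r\,(\phi_vf(v))^s .
\end{equation}

We use induction on $|U|$. The hypothesis applies to each pair $(U_j,w_j)$, because $v\notin U_j$. By (\ref{eq:weitz}), each of $Z/Z_{U_j}$ and $Z/Z_{V\setminus(\N_v+v)}$ is at most $Z/Z_{U_{d+1}}=(Z/Z_U)\lambda_v/x_0$. Hence (\ref{eq:rec}), H\"older's inequality and (\ref{eq:cond}) give
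\begin{align*}
(Z_U/Z)^\gamma x_0|I_{U,v}F|
&\le x_0^{2r}\lambda_v^\gamma\Big[f(v)^s+Q\sum_{j=1}^dx_j^r(\phi_{w_j}f(w_j))^s\Big]\\
&\le x_0^r\lambda_v^\gamma f(v)^s\Big[x_0^r+Q(1-\delta)^s\Big(x_0\sum_{j=1}^dx_j\Big)^r\Big].
\end{align*}
We have $x_0\le\lambda_v\le K\phi_v$. Also $x_0\sum_{j\ge1}x_j\le\phi_v$, by (\ref{eq:phi}) and (\ref{eq:weitz}). Since $r+\gamma=s$, the last line is at most
\[
x_0^r(\phi_vf(v))^s\big[K+Q(1-\delta/5)\big]=Q\,x_0^r(\phi_vf(v))^s .
\]
This proves (\ref{eq:claim}).

Now take $U=V$ and any vertex $v$, and let $\ell_j=\log(Z/Z_{U_j})$. Since $x_j\le\ell_{j+1}-\ell_j$,
\[
\sum_{j=1}^dx_je^{\gamma\ell_j/r}\le\int_{-\infty}^{\ell_{d+1}}e^{\gamma t/r}\,dt\le\gamma^{-1}e^{\gamma\ell_{d+1}/r}.
\]
Apply (\ref{eq:claim}) to the pairs $(U_j,w_j)$, and then use H\"older's inequality and (\ref{eq:row}):
\[
|I_{V,v}F|\le h(v)+Q\Big(\sum_{j=1}^dx_je^{\gamma\ell_j/r}\Big)^r(2f(v))^s\le\eta\,h(v),\qquad\eta=1+2Q\gamma^{-1/2}.
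\]
Let $\Sigma$ be the covariance matrix of the occupation indicators and $\Sigma_0$ its diagonal part. Then $I_{V,v}F=(\Sigma_0^{-1}\Sigma b)_v$. We have shown that $\Sigma_0^{-1}\Sigma$ has norm at most $\eta$ in a weighted maximum norm, so its eigenvalues are at most $\eta$. Therefore $\Sigma\preceq\eta\Sigma_0\preceq\eta\,\mathrm{diag}(\pi_v)$.
\end{proof}

In the variance case, Lemmas~\ref{lem:thin} and \ref{lem:SI} together with (\ref{eq:dual}) give $\tau\cH'\le\eta\cH$. Thus every $\delta$-subcritical model satisfies
\begin{equation}\label{eq:varcons}
\Var_\pi F\le\tau_0^{-\eta}\,\E\Var_{\mu^Y}(F^Y)\qquad\text{at }\tau=\tau_0 .
\end{equation}
Adding a constant shows that $F$ may be any real function here. We use this to bound the entropy needed to keep many sets vacant, whatever their sizes.

\begin{lemma}\label{lem:vacant}
Let the model be $\delta$-subcritical and put $C_0=2\tau_0^{-\eta}$. Let $S_i\subseteq V$ and $c_i>0$ be finitely many sets and weights with $\sum_{i:\,w\in S_i}c_i\le1$ for every $w\in V$. Put $E_i=\{X\cap S_i=\emptyset\}$ and $N=\sum_ic_i\one_{E_i}$. Then every distribution $\nu=F\pi$ satisfies
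\[
\nu[N]\le2\pi[N]+2C_0\Ent_\pi F .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: (\ref{eq:V}) holds with $\kappa=C_0$ for every $\pi_U$.} First let $\mu$ be dilute, and consider the self-adjoint operator
\[
\mathcal TJ=\sum_ic_i\big(\mu[J\mid X\cap S_i]-\mu[J]\big).
\]
Suppose that adding any vertex $w$ changes $J$ by at most $f(w)$. Adding $w$ leaves $\mu[J\mid X\cap S_i]$ unchanged if $w\notin S_i$. If $w\in S_i$, the change is an influence of $w$ in the induced subgraph obtained by fixing the other vertices of $S_i$. By Lemma~\ref{lem:rec} it is at most $(\Gamma f)_w\le2f(w)$. So $\mathcal T$ at most doubles this Lipschitz seminorm, which vanishes only on constants. The eigenvalues of $\mathcal T$ are therefore at most $2$, that is,
\[
\sum_ic_i\Var_\mu\big(\mu[J\mid X\cap S_i]\big)\le2\Var_\mu J .
\]
For $J=\sum_ic_ib_i\one_{E_i}$, Cauchy--Schwarz now gives
\[
\Var_\mu J=\sum_ic_ib_i\Cov_\mu\big(\mu[J\mid X\cap S_i],\one_{E_i}\big)
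\le(2\Var_\mu J)^{1/2}\Big(\sum_ic_ib_i^2\mu(E_i)\Big)^{1/2}.
\]
This is (\ref{eq:V}) with $\kappa=2$. For $\pi_U$, use (\ref{eq:varcons}), apply the dilute bound to each $\mu^Y$ with the sets $S_i$ that miss $Y$, and average over $Y$.

\emph{Step 2: tilting by $N$.} This is a trickle-down argument in the spirit of \cite{Opp,CCCYZ}. Fix $u>0$ and let $\pi_{U,k}$ be the distribution proportional to $(1+uN)^k\pi_U$. Suppose that, for some $k$, all the $\pi_{U,k}$ satisfy (\ref{eq:V}) with constant $\kappa$.

Put $\mu=\pi_{U,k}$ and $z=1+u\mu[N]$. Then $\pi_{U,k+1}$ is a mixture of $\mu$, with weight $1/z$, and of the measures $\mu(\cdot\mid E_i)=\pi_{U\setminus S_i,k}$, with weights $uc_i\mu(E_i)/z$. Let $A$ be the weighted average of the variances of $J=\sum_ic_ib_i\one_{E_i}$ in these components. By assumption,
\[
A\le\kappa\sum_ic_ib_i^2\,\pi_{U,k+1}(E_i).
\]
The variance of the component means is at most their mean square distance from $\mu[J]$. By (\ref{eq:dual}), this is at most $u\kappa(\Var_\mu J)/z\le u\kappa A$. So all the $\pi_{U,k+1}$ satisfy (\ref{eq:V}) with constant $\kappa'=\kappa(1+u\kappa)$, and $1/\kappa'\ge1/\kappa-u$.

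For $0<t<1/C_0$, take $u=t/k$ and let $k\to\infty$. The distribution $\pi^{(t)}\propto e^{tN}\pi$ then satisfies (\ref{eq:V}) with constant $C_0/(1-C_0t)$. In particular,
\[
\frac d{dt}\pi^{(t)}[N]=\Var_{\pi^{(t)}}N\le\frac{C_0}{1-C_0t}\,\pi^{(t)}[N],
\]
so $\pi^{(t)}[N]\le\pi[N]/(1-C_0t)$. Since $\pi^{(t)}[N]$ is the derivative of $\log\pi[e^{tN}]$, we obtain $\log\pi[e^{tN}]\le2t\pi[N]$ at $t=1/(2C_0)$. Now apply (\ref{eq:DV}) to $tN$.
\end{proof}

\subsection{Entropy Decay}

The next three lemmas concern the entropy case. In them $\nu=F\pi$ is a distribution with $F>0$, and $R$ is as in (\ref{eq:R}). Let $B_v=\{X\cap\N_v=\emptyset\}$, so that $\pi_v=p_v\pi(B_v)$.

\begin{lemma}\label{lem:local}
Order $V$ arbitrarily, and let $\cF_v$ be generated by the states of the vertices before $v$. Put
\[
k_v=\E_\nu\kl\big(\nu(v\in X\mid\cF_v),\;p_v\nu(B_v\mid\cF_v)\big).
\]
Then $\kl(\nu_v,p_v\nu(B_v))\le k_v$, and $\sum_v(1+a_v)k_v\le R\,\cE_\pi(F)$.
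\end{lemma}

\begin{proof}
Under $\pi$, given $X\setminus\m$, the vertices $v\in\m$ are occupied independently with probabilities $p_v\one_{B_v}$. The chain rule and joint convexity give
\[
\pi[\Phi(F)-\Phi(P_\m F)]=\sum_{v\in\m}\E_\nu\kl\big(\nu(v\in X\mid X\setminus\m,\cF_v),\;p_v\one_{B_v}\big)\ge\sum_{v\in\m}k_v .
\]
Thus $\sum_vq_vk_v\le\cE_\pi(F)$, which proves the second claim. The first is again joint convexity.
\end{proof}

\begin{lemma}\label{lem:stab}
There is $C_1\ge2$ such that every $\delta$-subcritical model satisfies
\[
\sum_v\psi(\nu_v,\pi_v)\le C_1\Ent_\pi F+2R\,\cE_\pi(F).
\]
\end{lemma}

\begin{proof}
Put $\beta_v=p_v\nu(B_v)$. Let $V_1=\{v:\nu_v\le e^5\pi_v\}$, let $V_2=\{v\notin V_1:\nu_v\ge e^2\beta_v\}$, and let $V_3$ be the rest. Outside $V_1$ we have $\psi(\nu_v,\pi_v)\le\nu_v\log(\nu_v/\pi_v)$.

\emph{The set $V_1$.} Here we use the concavity argument of \cite{AJKPV}. Let $\eta'$ be the constant of Lemma~\ref{lem:SI} for the parameters $\delta/2$ and $2\bar\lambda$. Put $\alpha=\min\{1/\eta',\frac15\log(1+\delta/2)\}$. For $z\in(0,e^5]^V$, the model with fugacities $z_v^\alpha\lambda_v$ is $\delta/2$-subcritical, by Lemma~\ref{lem:phi}(i). Write $\Sigma^z$ for its covariance matrix and $\pi^z_v$ for its marginals. The function $g(z)=\log\pi[\prod_{v\in X}z_v^\alpha]$ satisfies
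\[
(z_uz_v\,\partial_u\partial_vg)_{u,v}=\alpha^2\Sigma^z-\alpha\,\mathrm{diag}(\pi_v^z)\preceq0 .
\]
So $g$ is concave on this box, and $g(z)\le\alpha\sum_v\pi_v(z_v-1)$ there. Take $z_v=\nu_v/\pi_v$ on $V_1$ and $z_v=1$ elsewhere. Applying (\ref{eq:DV}) to $\alpha\sum_{v\in X}\log z_v$ gives
\[
\sum_{v\in V_1}\psi(\nu_v,\pi_v)\le\alpha^{-1}\Ent_\pi F .
\]

\emph{The set $V_2$.} For $v\in V_2$,
\[
\kl(\nu_v,\beta_v)\ge\nu_v\Big(\log\frac{\nu_v}{\beta_v}-1\Big)\ge\frac{\nu_v}2\log\frac{\nu_v}{\beta_v}\ge\nu_v .
\]
By (\ref{eq:vac}), $\beta_v\le e^{a_v}\pi_v$. Hence $\nu_v\log(\nu_v/\pi_v)\le(2+a_v)\kl(\nu_v,\beta_v)$. By Lemma~\ref{lem:local}, these vertices contribute at most $2R\,\cE_\pi(F)$.

\emph{The set $V_3$.} For $v\in V_3$ put $t_v=\log(\beta_v/\pi_v)=\log(\nu(B_v)/\pi(B_v))$. Then $t_v>3$, and
\[
\psi(\nu_v,\pi_v)\le e^2\beta_v(t_v+2)\le2e^2\beta_vt_v .
\]
Define
\[
S_v=\{w\in\N_v:\ f(w)\le4Kf(v)/t_v\},\qquad c_v=\frac{p_vt_v}{8K^2},\qquad E_v=\{X\cap S_v=\emptyset\}.
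\]
By (\ref{eq:row}), the vertices of $\N_v\setminus S_v$ have total fugacity at most $t_v/2$. So (\ref{eq:vac}), with $U=V\setminus S_v$, gives
\[
\pi(E_v)\le e^{t_v/2}\pi(B_v)=e^{-t_v/2}\nu(B_v)\le\tfrac14\nu(B_v).
\]
By (\ref{eq:row}) again, every vertex $w$ satisfies
\[
\sum_{v\in V_3:\,w\in S_v}c_v\le\sum_{v\in\N_w}\frac{\lambda_vf(v)}{2Kf(w)}\le1 .
\]
Thus Lemma~\ref{lem:vacant} applies. As $B_v\subseteq E_v$, it yields
\[
\sum_{v\in V_3}c_v\nu(B_v)\le\frac12\sum_{v\in V_3}c_v\nu(B_v)+2C_0\Ent_\pi F .
\]
Therefore $\sum_{v\in V_3}\beta_vt_v\le32K^2C_0\Ent_\pi F$. The lemma holds with $C_1=\alpha^{-1}+64e^2K^2C_0$.
\end{proof}

It remains to treat dilute models, whose loads may still be arbitrarily large. The proof is in Appendix~\ref{app:dilute}.

\begin{lemma}\label{lem:dilute}
Every dilute model satisfies $\Ent_\pi F\le500R\,\cE_\pi(F)$.
\end{lemma}

These lemmas combine to give our main result.

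\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ and $\bar\lambda\ge1$ there is a constant $C$ with the following property. Take any $\delta$-subcritical hard-core model with fugacities at most $\bar\lambda$, and any update distribution with $q_{\min}>0$. Let $R=\max_v(1+a_v)/q_v$. Then each slot of the parallel Glauber dynamics multiplies the relative entropy by at most $1-1/(CR)$, and
\[
T_{mix}(\epsilon)\le CR\log\frac n\epsilon\quad(0<\epsilon\le\tfrac12),\qquad\frac{q_{\min}}C\le\gap(P)\le q_{\min}.
\]
\end{theorem}

\begin{proof}
Consider the entropy case first. Each $\mu^S$ is $\delta$-subcritical, and its value of $R$ is at most the original one. Apply Lemma~\ref{lem:stab} to the density $F^S/\mu^S[F^S]$ and multiply by $\mu^S[F^S]$, noting that $\psi$, $\Ent$ and $\cE$ are homogeneous of degree one. Averaging over $S$ with Lemma~\ref{lem:thin} gives
\[
\tau\cH'(\tau)\le C_1\big(\cH(\tau)+R\,\cE_\pi(F)\big).
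\]
In the same way, Lemma~\ref{lem:dilute} gives $\cH(\tau_0)\le500R\,\cE_\pi(F)$. Integrating from $\tau_0$ to $1$, we obtain
\[
\Ent_\pi F\le501\,\tau_0^{-C_1}R\,\cE_\pi(F).
\]
Since $R\ge1/q_{\min}$, Lemma~\ref{lem:mix} gives the entropy contraction and the mixing time bound.

Now consider the variance case. For a dilute model, use the coupling of Theorem~\ref{thm:old} with $g(v)=f(v)/q_v$, for which $\theta_v\ge\frac34q_vg(v)$. Any two configurations are joined by a shortest Hamming path through their intersection. So $P$ contracts the Lipschitz seminorm of the weighted Hamming distance by the factor $1-\frac34q_{\min}$. Applying this to an eigenfunction shows that the gap is at least $\frac34q_{\min}$. By (\ref{eq:varcons}) and Lemma~\ref{lem:thin}, the original model therefore has $\gap(P)\ge\frac34\tau_0^{\eta}q_{\min}$. Finally, $F=1+\one\{v\in X\}$ satisfies $\cE_\pi(F)\le q_v\Var_\pi F$, so $\gap(P)\le q_{\min}$.
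\end{proof}

\subsection{Explicit Conditions for Fast Mixing}

We now choose the weight $f$ in three ways. The first recovers Theorem~\ref{thm:old}, with a bound that stays finite as $\theta\to0$.

\begin{corollary}\label{cor:old}
Suppose that all fugacities are at most $4$ and that $\theta>0$ in Theorem~\ref{thm:old}. Then Theorem~\ref{thm:main} holds with an absolute constant $C$, and $R\le5M/\theta$.
\end{corollary}

\begin{proof}
Put $f(v)=q_vg(v)$, so that $f(v)\ge\theta+\sum_{w\in\N_v}p_wf(w)$. By Lemma~\ref{lem:phi}(iii), the model is $0.1$-subcritical. Also $f\ge\theta$ and $p_w\ge\lambda_w/5$, so $q_vM\ge f(v)\ge\theta(1+a_v/5)$.
\end{proof}

\begin{corollary}\label{cor:e}
The conclusions of Theorem~\ref{thm:main} hold if some positive $f$ satisfies
\[
\sum_{w\in\N_v}\lambda_wf(w)\le(1-\delta)\,e\,f(v)\qquad\text{for all }v\in V.
\]
In particular, if $\max_va_v\le(1-\delta)e$, then $T_{mix}(\epsilon)=O_{\delta,\bar\lambda}(q_{\min}^{-1}\log(n/\epsilon))$.
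\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:phi}(ii). For the last statement take $f=1$.
\end{proof}

\begin{corollary}\label{cor:deg}
If $\lambda_v\le(1-\delta)\lambda_c(\max\{d_v,3\})$ for all $v$, then the conclusions of Theorem~\ref{thm:main} hold with $C$ depending only on $\delta$. In particular, if $\Delta\ge3$ and all fugacities are at most $(1-\delta)\lambda_c(\Delta)$, then $T_{mix}(\epsilon)=O_\delta(q_{\min}^{-1}\log(n/\epsilon))$, uniformly in $\Delta$.
\end{corollary}

\begin{proof}
Take $f(v)=D_v$. By Lemma~\ref{lem:phi}(iv), each term on the left of (\ref{eq:cond}) is at most $1-\delta/5$, so the model is $\delta/5$-subcritical. The function $d\lambda_c(d)=\frac d{d-2}(1+\frac1{d-2})^{d-1}$ decreases from $12$ to $e$ for $d\ge3$. Hence we may take $\bar\lambda=4$, and $a_v\le12$ in the last statement.
\end{proof}

\begin{remark}
The constants $e$ and $\lambda_c$ are optimal, whatever the update distribution. For each $\Delta\ge3$ and each $\lambda$ slightly above $\lambda_c(\Delta)$, Mossel, Weitz and Wormald \cite{MWW} showed that uniform single-site Glauber dynamics has mixing time $e^{\Omega(n)}$ on almost all $\Delta$-regular bipartite graphs. Its gap is then $e^{-\Omega(n)}$. By the Efron--Stein inequality within each update set, the gap of any parallel dynamics is at most $n$ times larger. It remains to recall that $\Delta\lambda_c(\Delta)\to e$.
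\end{remark}

\section{Mixing Time of Single-Site Glauber Dynamics on Irregular Graphs}\label{sec:single}

For single-site updates with $q_v\propto1+\lambda_v$, Theorem 5 of \cite{LNS} gives $O(n\log n)$ mixing when the loads are bounded by a constant less than $2$. Corollary~\ref{cor:e} raises $2$ to $e$. Because each vertex enters $R$ linearly through its own load, a different choice of $q_v$ also allows unbounded loads.

\begin{theorem}\label{thm:single}
Let the model be $\delta$-subcritical, and update one vertex per slot, chosen with probability proportional to $1+a_v$. Then, for $0<\epsilon\le\frac12$,
\[
T_{mix}(\epsilon)\le C\Big(n+\sum_vd_v\lambda_v\Big)\log\frac n\epsilon .
\]
In particular, if $\lambda_v\le(1-\delta)\lambda_c(\max\{d_v,3\})$ for all $v$, then $T_{mix}(\epsilon)=O_\delta(n\log(n/\epsilon))$ on every graph.
\end{theorem}

\begin{proof}
Here $R=\sum_v(1+a_v)=n+\sum_vd_v\lambda_v$. In the setting of Corollary~\ref{cor:deg} we have $d_v\lambda_v\le12$.
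\end{proof}

The next example shows that the load factor in the rate of entropy decay is necessary, up to a logarithm.

\begin{example}\label{ex:star}
Take a star with center $o$ and $d\ge3$ leaves. Give the leaves fugacity $1$ and the center fugacity $1/d$. Corollary~\ref{cor:deg} applies with $\delta=1/2$, and $a_o=d$. The point mass at $\{o\}$ has relative entropy $\log(dZ)\ge d\log2$. Under any update distribution, one slot moves mass $u\le q_o$ to the empty set and leaves the rest in place. The relative entropy falls by at most $u\log(ed/u)\le q_o\log(ed/q_o)$. The fraction removed is therefore $O\big(\frac{q_o}{a_o}\log\frac{a_o}{q_o}\big)$.
\end{example}

\section{Conclusion}\label{sec:con}

We have extended the mixing time bound for parallel Glauber dynamics from a weighted Dobrushin region to a weighted uniqueness region with optimal constant. Throughout that region we have also determined the spectral gap up to a constant factor. Neither result needs a bound on the degrees or a lower bound on the marginals.

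Three limitations remain. Our constant $C$ is doubly exponential in $\delta^{-3/2}$. The comparison with Theorem~\ref{thm:old} is claimed only for fugacities at most $4$. Lastly, under (\ref{eq:dob}) the coupling of \cite{LNS} contracts at rate $\min_v\theta_v/g(v)$, which can exceed both $\theta/M$ and $1/R$. We do not know whether $R$ can be replaced by $1/q_{\min}$ in the total variation bound for all $\delta$-subcritical models. Example~\ref{ex:star} shows that one-step entropy decay cannot give this.

\appendix

\section{Proof of Lemma~\ref{lem:phi}}\label{app:phi}

Write $S=\sum_jx_j$ and $y=\prod_j(1-x_j)\le e^{-S}$. Part (i) is immediate from (\ref{eq:phi}), since a coordinate may be set to zero. For (ii), the point $x=(\frac12,0,\dots,0)$ gives the lower bound, and $Sy\le1/e$ gives the upper bound.

For $c>0$, we have $\phi(\lambda,D)\le c$ exactly when $\lambda(S-c)y\le c$ for all $x$. Since $(S-c)y\le e^{-1-c}$, it suffices that $\lambda\le ce^{1+c}$. With $p=\lambda/(1+\lambda)$ and $c=0.9p$, this reads $1\le0.9(1-p)e^{1+0.9p}$. The right side decreases in $p$ and equals $0.18e^{1.72}>1$ at $p=0.8$. This proves (iii).

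For (iv), the arithmetic--geometric mean inequality lets us take all coordinates equal to some $x$. The function $(D^2x-1)(1-x)^D$ is largest at $x=1/D$, where it equals $1/\lambda_c(D+1)$. The criterion above, with $c=1/D$, gives $\phi(\lambda_c(D+1),D)\le1/D$. Finally, $\lambda_c(D+1)\le4$, and for $0\le u\le4$,
\[
\frac{(1-\delta)u}{1+(1-\delta)u}=\Big(1-\frac\delta{1+(1-\delta)u}\Big)\frac u{1+u}\le\Big(1-\frac\delta5\Big)\frac u{1+u}.
\]
This proves (iv). \qed

\section{Proof of Lemma~\ref{lem:dilute}}\label{app:dilute}

Order the vertices so that $f$ is nondecreasing. Then the later neighbors of any vertex have total fugacity at most $1/4$. Put
\[
\alpha_v=\nu(v\in X\mid\cF_v),\qquad\beta_v=p_v\nu(B_v\mid\cF_v),\qquad m_v=\pi(v\in X\mid\cF_v)=p_v\pi(B_v\mid\cF_v).
\]
We regard these as functions of $X\sim\nu$. All three vanish if an earlier neighbor of $v$ is occupied. Otherwise $0<\beta_v\le\lambda_v$, and $\lambda_v/2\le\frac34p_v\le m_v\le\lambda_v$. By the chain rule and Lemma~\ref{lem:local},
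\[
\Ent_\pi F=\sum_v\E\kl(\alpha_v,m_v),\qquad
A:=\sum_v(1+a_v)\,\E\kl(\alpha_v,\beta_v)\le R\,\cE_\pi(F).
\]
It suffices to show that $\Ent_\pi F\le500A$. Put $e_v=|\beta_v-m_v|/\lambda_v$.

\medskip
\noindent\emph{Step 1: scalar estimates.} For $0<\lambda\le1/4$, let $J(t)=\psi(\lambda+|t|,\lambda)$. Then $J(0)=J'(0)=0$ and $J''(t)=1/(\lambda+|t|)$. Hence $J$ is convex, $J(2t)\le4J(t)$, and
\begin{equation}\label{eq:J}
\frac{t^2}{2(\lambda+|t|)}\le J(t)\le\frac{t^2}{2\lambda},\qquad J(t+t')\le2J(t)+2J(t').
\end{equation}
Let $\alpha\in[0,1]$. If $0<\beta\le\lambda$, comparing second derivatives in $\alpha$ gives $J(\alpha-\beta)\le\kl(\alpha,\beta)$.

Now let $\lambda/2\le m\le\lambda$ and $t=\alpha-m$. For $t\ge0$, comparing second derivatives gives $\psi(\alpha,m)\le2J(t)$. For $t<0$ we have $|t|\le\lambda$, so $\psi(\alpha,m)\le t^2/m\le8J(t)$. In both cases $\psi(1-\alpha,1-m)\le t^2/(1-m)\le4J(t)$. Thus $\kl(\alpha,m)\le12J(t)$, and (\ref{eq:J}) gives
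\begin{equation}\label{eq:tri}
\Ent_\pi F\le24A+12\sum_v\lambda_v\E e_v^2 .
\end{equation}

Write $|\alpha_v-\beta_v|=\lambda_vy_v+z_v$, where $z_v=0$ if $|\alpha_v-\beta_v|\le\lambda_v$ and $y_v=0$ otherwise. By (\ref{eq:J}), $\lambda_vy_v^2+z_v\le4\kl(\alpha_v,\beta_v)$. Therefore
\begin{equation}\label{eq:yz}
\sum_v\lambda_v\E y_v^2\le4A,\qquad\sum_va_v\E z_v\le4A .
\end{equation}

\medskip
\noindent\emph{Step 2: sensitivity of $m_w$.} We have $m_w(\sigma)=\pi_U(w\in X)$, where $U$ consists of the vertices from $w$ onward that have no neighbor in $\sigma$ before $w$. By Lemma~\ref{lem:rec}, inserting a vertex $x$ into any set $U$, or deleting it, changes $\pi_U(w\in X)$ by at most $\lambda_x\Gamma_{xw}=\lambda_w\Gamma_{wx}$. Consequently, for all $\sigma,\sigma'\in\Omega$,
\begin{equation}\label{eq:sens}
|m_w(\sigma)-m_w(\sigma')|\le\lambda_w\sum_x\Gamma_{wx}\one\{\sigma\cap\N_x\ne\sigma'\cap\N_x\}.
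\end{equation}

\medskip
\noindent\emph{Step 3: coupling.} We use a sequential coupling, as in Marton \cite{Marton}. Fix $v$ and condition on $\cF_v$. A bar denotes $\E[\,\cdot\mid\cF_v]$. Generate $X\sim\nu(\cdot\mid\cF_v)$ and $X'\sim\pi(\cdot\mid\cF_v)$ one vertex at a time, starting at $v$. At each vertex $w$, couple optimally the Bernoulli laws with parameters $\alpha_w(X)$ and $m_w(X')$.

Let $r_x$ be the probability that $X$ and $X'$ differ somewhere on $\N_x$. By the formulas for $\beta_v$ and $m_v$, we have $e_v\le r_v$. By (\ref{eq:sens}), the probability of a difference at $w$ is at most
\[
\lambda_w(\bar y_w+\bar e_w)+\bar z_w+\lambda_w(\Gamma r)_w .
\]
Sum this over $w\in\N_x$. Using $r_x\le1$ and $\min\{1,t\}\le\sqrt t$, we get
\[
r_x\le\big(W(\bar y+\bar e)\big)_x+\Big(\sum_{w\in\N_x}\bar z_w\Big)^{1/2}+(W\Gamma r)_x .
\]
Let a hat denote the $L^2(\nu)$ norm, taken coordinate by coordinate. The inequalities of Minkowski and Jensen give
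\[
\hat r\le W(\hat y+\hat e)+\zeta+W\Gamma\hat r,\qquad\text{where }\zeta_x=\Big(\sum_{w\in\N_x}\E z_w\Big)^{1/2}.
\]

The matrix $W$ is self-adjoint for the norm $\|u\|^2=\sum_x\lambda_xu_x^2$, and its spectral radius is at most $1/4$. So $\|W\|\le1/4$ and $\|W\Gamma\|\le1/3$. It follows that $(\mathrm{Id}-W\Gamma)^{-1}$ has nonnegative entries and norm at most $3/2$. Hence
\[
\hat e_v\le\hat r_v\le\Big((\mathrm{Id}-W\Gamma)^{-1}\big(W(\hat y+\hat e)+\zeta\big)\Big)_v .
\]
The vector on the right does not depend on the vertex $v$ at which the coupling was started. Taking norms therefore gives
\[
\|\hat e\|\le\tfrac38\|\hat y\|+\tfrac38\|\hat e\|+\tfrac32\|\zeta\| .
\]
Since $\|\zeta\|^2=\sum_wa_w\E z_w$, (\ref{eq:yz}) shows that $\|\hat y\|$ and $\|\zeta\|$ are at most $2\sqrt A$. Thus $\|\hat e\|\le6\sqrt A$, and (\ref{eq:tri}) gives $\Ent_\pi F\le456A$. \qed

\end{document}
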